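\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\mc}{\mathcal}
\newcommand{\A}{\mathcal A}
\newcommand{\ad}{^\dagger}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\nn}[1]{\|#1\|_N}
\newcommand{\fn}[1]{\|#1\|_F}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}
\newcommand{\smin}{s_{\min}}

\title{Blind quantum tomography without a detector model}
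\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibrating a quantum detector takes known probe states, and knowing the probes takes a calibrated detector. Blind tomography escapes this circle by assuming low-rank states and a detector with few unknown parameters. We show that the second assumption can be dropped: the detector may be any informationally complete measurement in a known dimension $d$. Such a detector requires $d^2$ probes even when they are known. We prove that $(d+1)^2+1$ generic \emph{unknown} pure probes determine it up to a global unitary or antiunitary. For full-rank effects this count is sharp to within one probe. Our main result is a deterministic polynomial-time algorithm that recovers the detector and the probes from $O(d^2)$ probes, with no initial guess and stably under errors in the data. It requires that $d$ exceeds a constant and that the probes are drawn independently from an approximate $4$-design of pure states, or of states whose non-zero eigenvalues are bounded below. For well-conditioned detectors with a constant noise floor, and beyond a polynomial number of shots per probe, one correction step brings the error within a constant factor of the Cram\'er--Rao bound for known probes.
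\end{abstract}

\tableofcontents

\section{Introduction}

Everything we learn about a quantum device is read off a detector, so the detector has to be characterized first. The standard method sends in known states and records the outcome statistics \cite{Lundeen}. But states only become known by being measured. Roth, Wilkens, Hangleiter and Eisert \cite{Roth} showed that structure can break this vicious cycle. Their \emph{blind tomography} scheme recovers a low-rank state together with a sparse vector of calibration parameters.

In that scheme the detector is a linear combination of known measurement maps, and the hypothesis of the recovery guarantee is verified for Gaussian random maps. An error mechanism that is missing from the list of maps goes uncorrected. A subsequent trapped-ion experiment accordingly asked for the limits on the number and the types of errors that can be learned at once \cite{Jeanette}.

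We ask whether the list is needed at all. Can a completely unknown detector be calibrated with unknown states, just because these states have low rank? If so, how many more probes, how much more computation and how many more shots does this take than a calibration with perfectly known states?

In this work, we show that the extra cost is small on all three counts. Of the detector we assume that it acts in a known dimension $d$, does not change between runs, and is informationally complete. It then has at least $d^4-d^2$ unknown parameters. The single state of Ref.~\cite{Roth} can no longer suffice, since even known probes have to span the $d^2$-dimensional space of Hermitian matrices. The benchmark is therefore $d^2$ probes.

\subsection{Provable calibration from the row space of the data}

We observe vectors of outcome probabilities
\begin{equation}\label{eq:data}
 y_j=\A(\rho_j),\qquad j=1,\dots,N,
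\end{equation}
where neither the injective linear map $\A$ nor the low-rank states $\rho_j$ are known. A common unitary or antiunitary change of basis leaves the data unchanged, so recovery is meant up to such a change.

Our first result locates the threshold for identifiability (Theorem~\ref{thm:id}). Generic pure probes determine every detector if $N>(d+1)^2$. If $N<(d+1)^2$, they determine no detector with full-rank effects. For generic probes of rank $r\le d/2$ the threshold is $d^2+\Theta(rd)$.

This does not yet say how to find the solution of what is a large non-convex factorization problem. Our main result solves it in polynomial time with the optimal order of probes (Theorem~\ref{thm:main}). Suppose that the probes are independent samples from an approximate $4$-design, with non-zero eigenvalues at least $\lambda$. Then $\operatorname{poly}(1/\lambda)\,d^2$ probes suffice once $d\ge\operatorname{poly}(1/\lambda)$. One draw of the probes works for all detectors, and the number of probes does not depend on the target accuracy.

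The algorithm starts from the row space of the data matrix. This is the space of functions $j\mapsto\Tr(H\rho_j)$, and it does not depend on the detector. We multiply two centred functions pointwise and project back. After clipping large values, this reproduces the anticommutator of the two observables up to a scale and a small constant error, already for $O(d^2)$ probes. From this approximate product we build approximate matrix units, and hence a rough estimate of the probes, with no loss depending on $d$. A hard-thresholding iteration then uses the low rank to remove the remaining error exponentially fast.

\subsection{Blind calibration with finite statistics}

The recovery guarantee tolerates arbitrary errors in the data of inverse polynomial size. For shot noise we prove a sharper bound (Theorem~\ref{thm:shots}). Take a well-conditioned detector, $\Theta(d^2)$ probes as above with fixed $\lambda$, and a sufficiently large polynomial number of shots per probe. After one linear correction step, the summed squared Frobenius error of the effects is of order at most $d^4$ divided by the total number of shots. For detectors with a constant noise floor, this matches the Cram\'er--Rao bound for known probes.

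\subsection{Related work and applications in signal processing}

Self-calibration within a parametric model goes back to Ref.~\cite{Branczyk} and its precursors. Jayakumar et al.\ \cite{Jayakumar} allow arbitrary classical readout noise but trust the unitary gates. Gate set tomography \cite{GST} trusts no component and determines the device up to an invertible linear gauge on operator space. The low rank of our probes reduces that gauge to a change of basis.

Closest to our physical setting is the work of St\'arek, Bielak and Je\v zek \cite{Starek}. They calibrate single-qubit measurements with unknown probes of equal purity, using numerical global optimization. Data-driven inference selects a detector by a minimal-volume principle \cite{DDI}. Stark studied the rigidity of configurations of states and effects \cite{StarkRigid}, and showed that finding a quantum model of minimal dimension is NP-hard \cite{StarkHard}. These works do not give an efficient algorithm in growing dimension.

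In signal processing, Eq.~\eqref{eq:data} is the matrix analogue of complete dictionary learning \cite{SWW}. Soh and Chandrasekaran \cite{Soh} introduced the problem with low-rank codes. They proved local convergence of an alternating method for overcomplete maps with a restricted isometry property and left the initialization open. We obtain a global guarantee for injective maps. The closest algorithmic result we know is due to Chen, Li, Li and Zhang \cite{Chen}. They learn a non-degenerate spanning family of real quadratic forms from its values on unknown rotation-invariant vectors. They apply the sum-of-squares method to moments of order up to three, and use $\operatorname{poly}(d,1/\epsilon)$ samples for accuracy $\epsilon$. The idea that third moments encode matrix products appears there. What we add is that constant accuracy in operator norm suffices and can be refined to exact recovery. This is what brings the count down to $O(d^2)$.

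Our initialization is a robust form of the classical Peirce decomposition of a Jordan algebra \cite{FK}. A dimension-independent reconstruction of approximate $C^*$-algebras was given by Kitaev \cite{Kitaev}. The identifiability proof uses the expansion of superoperators from Ref.~\cite{GKS}, and the familiar device of excluding finitely many false solutions by one more generic sample. The correction step is a one-step estimator \cite[Sec.~5.7]{vdV}.

Section~\ref{sec:example} gives an example, and Section~\ref{sec:setup} defines the problem and states the threshold. Section~\ref{sec:alg} describes the algorithm. Its guarantees are stated in Sections~\ref{sec:guar} and~\ref{sec:shots}, and Section~\ref{sec:out} lists open questions. The proofs are in the appendices.

\section{Pauli measurements without an error model}\label{sec:example}

Take $n$ qubits, so that $d=2^n$. In each run we choose a setting $s\in\{X,Y,Z\}^n$ uniformly, apply the corresponding pulses and read out a bit string $b$. The effects are
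\[
 A_{s,b}=3^{-n}\Lambda_s\ad(\kb bb),
\]
where the channel $\Lambda_s$ describes what the apparatus actually does in setting $s$. Ideally it is a product of single-qubit rotations. Ref.~\cite{Roth} expands it to first order in a few coherent errors.

We leave every $\Lambda_s$ arbitrary. This covers over-rotations, crosstalk, damping and correlated readout errors of any size, as long as the effects still span the Hermitian matrices. Once the detector is calibrated, further states of any rank are reconstructed by linear inversion. So is any gate that is applied to the probes.

The assumptions now concern the probes. For fixed $t$, random circuits over a universal gate set form approximate $t$-designs at depth polynomial in $n$ \cite{BHH,OSH}. Our design assumption therefore does not require knowing the gates, and it survives static coherent errors that keep the gate set universal. The low rank, however, is a real assumption. If all probes pass through the same invertible noise channel, that channel is attributed to the detector, and no analysis of the data \eqref{eq:data} can tell the difference.

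\section{Formal problem definition}\label{sec:setup}

Let $\HH$ be the space of Hermitian $d\times d$ matrices with the Hilbert--Schmidt inner product, and let $\HH_0$ be its traceless part. We write $K^\circ=K-\Tr(K)I/d$. A \emph{detector} is an injective linear map $\A:\HH\to\RR^m$, $\A(\rho)_k=\Tr(A_k\rho)$. It is a POVM if $A_k\ge0$ and $\sum_kA_k=I$. A \emph{Wigner symmetry} is a map $\mc U(X)=UXU\ad$ or $\mc U(X)=UX^TU\ad$ with $U$ unitary.

\begin{problem}[Model-free blind tomography]\label{prob}
Given $d$ and $y_j=\A(\rho_j)$ for $j=1,\dots,N$, where $\A$ is an unknown detector and the $\rho_j$ are unknown states of rank at most $r$, find $\A\circ\mc U^{-1}$ and all $\mc U(\rho_j)$ for some Wigner symmetry $\mc U$.
\end{problem}

In the next theorem, ``almost all'' refers to the volume measure on $N$-tuples of states of rank exactly $r$.

\begin{theorem}[Identifiability threshold]\label{thm:id}
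Let $1\le r\le d/2$.
\begin{enumerate}
\item[(a)] Let $N>(d+1)^2$ if $r=1$, and $N>(d+5r)^2$ otherwise. For almost all probes the following holds for every detector $\A$. If $\A'$ is linear, the $\rho'_j$ are states of rank at most $r$, and $\A'(\rho'_j)=\A(\rho_j)$ for all $j$, then $\rho_j'=\mc U(\rho_j)$ and $\A'=\A\circ\mc U^{-1}$ for a Wigner symmetry $\mc U$.
\item[(b)] Let $N<(d^2-1)^2/(d-r)^2$. For almost all probes, and every detector that is a POVM with positive definite effects, the data are reproduced by infinitely many choices of a POVM and rank-$r$ states, no two of which are related by a Wigner symmetry.
\end{enumerate}
\end{theorem}

The bound in (b) is $(d+1)^2$ for $r=1$, and at least $(d+r)^2$ in general. The proof is in Appendix~\ref{app:id}.

We fix some more notation. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\fn\cdot$ is the Frobenius norm of a matrix or linear map. Elements of $\HH$ are called unit if $\fn H=1$. The least singular value is $\smin$, and $\cond g=\|g\|\|g^{-1}\|$. For a family $X=(X_j)_{j\le N}$ of numbers, vectors or matrices we set
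\[
 \av X=\frac1N\sum_jX_j,\qquad \nn X^2=\frac1N\sum_j\fn{X_j}^2 .
\]
The associated inner product is $(\cdot,\cdot)$, and products of families are taken for each $j$ separately.

From now on, $\lambda\in(0,1]$ is a known lower bound on the non-zero eigenvalues of the probes. Their ranks are at most $1/\lambda$ and need not be known or equal. The letter $C$ denotes absolute constants. We write $a\lesssim b$ or $a=O(b)$ if $a$ is at most $(2/\lambda)^Cb$ in norm. For pure probes we take $\lambda=1$, and these symbols have their usual meaning.

\section{Algorithm}\label{sec:alg}

Since $\A$ is injective, the row space of the data matrix $[y_1,\dots,y_N]$ is
\[
 W=\{(\Tr H\rho_j)_j: H\in\HH\}\subset\RR^N .
\]
Let $\Pi$ be the orthogonal projector onto $W$. From perturbed data $\hat y_j=y_j+\xi_j$ we form the span $\hat W$ of the $d^2$ leading right singular vectors, and its projector $\hat\Pi$. We write $\hat W_0$ and $\hat\Pi_0$ for the subspace of $\hat W$ with $\av f=0$ and its projector. All these projectors act on families of vectors or matrices entry by entry.

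\subsection{Initialization: recovering the matrix product}

Fix a small $\delta>0$, and let $\chi(t)=\max\{-1/\delta,\min\{t,1/\delta\}\}$. For $f\in\hat W$ define a symmetric operator on $\hat W$ and a score by
\[
 M_f=\hat\Pi_0\diag\big(\chi(\hat\Pi_0f)\big)\hat\Pi_0,\qquad c(f)=(f,M_ff).
\]
We will see that $\hat W$ can be identified with $\HH$ so that $M_H$ is close to a multiple of $L_H:X\mapsto HX+XH$. The score is then close to a multiple of $\Tr H^3$, which is largest on rank-one projectors.

Let $z_j\in\hat W_0$ represent evaluation at $j$, so that $(z_j,f)=f_j$ for $f\in\hat W_0$. The standard orthonormal basis of $\HH$ consists of the matrices $\kb aa$ and, for $a<b$,
\[
 F^+_{ab}=(\kb ba+\kb ab)/\sqrt2,\qquad F^-_{ab}=\mathrm i(\kb ba-\kb ab)/\sqrt2 .
\]

\begin{algo}[Initialization]\label{alg:init}\leavevmode
\begin{enumerate}
\item Among the normalized non-zero vectors $z_j$, let $f$ have the largest score.
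\item Let $\mu_1\ge\mu_2$ be the two largest eigenvalues of $M_f$. If $\mu_2>0.8\mu_1$, take a unit vector $f'\perp f$ in the span of the two eigenvectors. Replace $f$ by whichever of $(f\pm f')/\sqrt2$ has the larger score, and repeat this step.
\item Let $p$ be the leading unit eigenvector of $M_f$, with the sign that makes $c(p)>0$. From here on, divide all operators $M$ by $c(p)/2$. Let $\hat{\mc P}$ be the spectral subspace of $M_p$ for the interval $[1/2,3/2]$.
\item Take any unit $x\in\hat{\mc P}$, and a unit $x'\in\hat{\mc P}$ minimizing $\nn{M_xx'}$. Let $\hat J$ be the orthogonal polar factor of the compression of $[M_x,M_{x'}]$ to $\hat{\mc P}$. Choose an orthonormal basis $x_2,\hat Jx_2,\dots,x_d,\hat Jx_d$ of $\hat{\mc P}$.
\item Assign a vector $\hat F\in\hat W$ to each standard basis element $F$ as follows, where $a,b\ge2$:
\[
\begin{array}{c|cccccc}
F&\kb11&\kb aa&F^+_{1a}&F^-_{1a}&F^+_{ab}&F^-_{ab}\\\hline
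\hat F&p&M_{x_a}x_a-p&x_a&\hat Jx_a&\sqrt2M_{x_a}x_b&\sqrt2M_{x_a}\hat Jx_b
\end{array}
\]
Set $R_j=\sum_F(z_j,\hat F)F$ and return $X^0=R/\nn R$.
\end{enumerate}
\end{algo}

\subsection{Refinement: thresholding and gauge fixing}

A family of projectors $P'_j$ acts on $(\CC^d)^N$ by $(P'e)_j=P'_je_j$. Suppose that these are the support projectors of the probes. Then every column of the family $\rho$ is fixed by both $P'$ and $\Pi$. This suggests alternating between estimating the supports and solving an eigenvalue problem. The iteration finds the probes up to a transformation $\rho_j\mapsto g\rho_jh\ad$. Two least-squares problems then reduce this freedom to a change of basis.

\begin{algo}[Model-free blind tomography]\label{alg:main}
The input is $\hat y$, $d$, $\lambda$, $\delta$ and a number $l$ of iterations.
\begin{enumerate}
\item Compute $\hat\Pi$, and set $X=X^0$ from Algorithm~\ref{alg:init}.
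\item Repeat $l$ times:
\begin{enumerate}
\item Let $P'_j$ project onto the right singular vectors of $X_j$ with singular values above $\lambda/12$.
\item Replace $X$ by the family of $d\times d$ matrices whose $d$ columns are orthogonal eigenvectors for the $d$ largest eigenvalues of $\hat\Pi P'\hat\Pi$, normalized so that $\av{X\ad X}=I/d$.
\end{enumerate}
\item Let $D\in\CC^{d\times d}$ minimize $\nn{\Tr(XD)-1}$, and set $Y_j=X_jD$.
\item Let $G\in\HH$ minimize $\nn{YG-GY\ad}$ subject to $\Tr G=d$. Let $\hat\rho_j$ be the Hermitian part of $G^{-1/2}Y_jG^{1/2}$.
\item Return $\hat\rho$ and the linear map $\hat\A$ minimizing $\nn{\hat y-\hat\A(\hat\rho)}$.
\end{enumerate}
\end{algo}

Under the hypotheses below, the loop in Algorithm~\ref{alg:init} stops after at most $C\log(2/\lambda)$ rounds. The whole procedure then consists of $\operatorname{poly}(N,l)$ matrix products, eigenvalue decompositions and least-squares problems of size $\operatorname{poly}(N,m)$. This is what we mean by polynomial time.

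\section{Recovery guarantees}\label{sec:guar}

We first state a deterministic condition for recovery. It plays the role that the restricted isometry property plays in Ref.~\cite{Roth}, but it concerns only the probes. Let $P_j$ project onto $\ran\rho_j$. Let $\mc W\subset(\CC^d)^N$ be the range of $\Pi$, and let $\mc V=\{(\rho_jb)_j:b\in\CC^d\}\subset\mc W$.

\begin{definition}[Regular probes]\label{def:reg}
Let $0<\delta\le1/4$ and $B=100/\lambda^2$. The probes are \emph{$\delta$-regular} if there are $\sigma\in[d/2,Bd]$ and $\kappa\in[1/B,B]$ such that, with $f_H=(\sigma\Tr H\rho_j)_j$, the following hold for all $H,K\in\HH_0$ with $\fn H\le2$ and $\fn K=1$:
\begin{enumerate}
\item[(R1)] $|\av{f_K}|\le\delta$ and $|\av{f_K^2}-1|\le\delta$;
\item[(R2)] $\av{(f_K^2-1/\delta)_+}\le B\delta$;
\item[(R3)] $|\av{\chi(f_H)f_K^2}-2\kappa\Tr(HK^2)|\le B\delta$;
\item[(R4)] $\nn{Pe}^2\le\delta\nn e^2$ for all $e\in\mc W$ orthogonal to $\mc V$.
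\end{enumerate}
\end{definition}

\begin{theorem}[Recovery guarantee]\label{thm:rec}
There is an absolute constant $C_1$ with the following property. Let $\delta\le(\lambda/2)^{C_1}$ and $d\ge\delta^{-2}$, and let the probes be $\delta$-regular. Suppose that $\|\hat\Pi-\Pi\|\le\eta\le d^{-2}$ and $l\ge2\log_2d$. Then, for some Wigner symmetry $\mc U$, the output of Algorithm~\ref{alg:main} satisfies
\[
 \nn{\hat\rho-\mc U(\rho)}\lesssim d^{3/2}(2^{-l}+\eta).
\]
\end{theorem}

The proof is in Appendix~\ref{app:conv}. It remains to exhibit regular probes. We call a random state $\rho$ a \emph{$\lambda$-design} if its non-zero eigenvalues are at least $\lambda$ and
\begin{equation}\label{eq:design}
 \big\|\EE\rho^{\otimes4}-\EE(U\rho U\ad)^{\otimes4}\big\|_1\le d^{-5}.
\end{equation}
Here $U$ is an independent Haar-random unitary, and $\|\cdot\|_1$ is the trace norm. For $\lambda=1$ this is the usual notion of an approximate state $4$-design with error $d^{-5}$.

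\begin{theorem}[Regularity of random probes]\label{thm:reg}
There is an absolute constant $C_2$ with the following property. Let $0<\delta\le1/4$, $d\ge(2/(\lambda\delta))^{C_2}$ and $N\ge(2/(\lambda\delta))^{C_2}d^2$. Then $N$ independent samples from a $\lambda$-design are $\delta$-regular with probability at least $1-5/d^2$.
\end{theorem}

The proof is in Appendix~\ref{app:reg}. The two theorems combine to give our main result.

\begin{theorem}[Efficient calibration from $O(d^2)$ unknown probes]\label{thm:main}
There is an absolute constant $C_3$ with the following property. Let $d\ge(2/\lambda)^{C_3}$, and draw $N\ge(2/\lambda)^{C_3}d^2$ independent probes from a $\lambda$-design. With probability at least $1-5/d^2$, the following holds simultaneously for all detectors $\A$, data errors $\xi$ and iteration counts $l$ such that
\[
 \tau:=2^{-l}+d\,\nn\xi/\smin(\A)\le d^{-4}.
\]
For some Wigner symmetry $\mc U$, the output of Algorithm~\ref{alg:main} with $\delta=(\lambda/2)^{C_1}$ satisfies
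\[
 \nn{\hat\rho-\mc U(\rho)}\lesssim d^{3/2}\tau,\qquad \fn{\hat\A-\A\circ\mc U^{-1}}\lesssim d^{5/2}\|\A\|\,\tau .
\]
\end{theorem}

For exact data the error tends to zero at fixed $N$, whatever the conditioning of the detector. Probes $\tilde\rho_j$ that are only close to the low-rank states $\rho_j$ are covered by taking $\xi_j=\A(\tilde\rho_j-\rho_j)$.

\section{Shot noise}\label{sec:shots}

Now let $\A$ be a POVM, and let $\hat y_j$ be the outcome frequencies in $S$ independent shots on $\rho_j$. Write $\A^+$ for the pseudo-inverse and $\mathbf e_k$ for the standard basis of $\RR^m$. Let $v$ be the largest variance of $\Tr(H\A^+\mathbf e_k)$, over all unit $H\in\HH$ and all states $\rho$, when $k$ is drawn from $\A(\rho)$. We measure the conditioning of the detector by
\[
 \beta=v\,d^2\,\|\A|_{\HH_0}\|^2 .
\]
For example, let $\A$ be a channel $\Lambda$ followed by the POVM of an equally weighted projective $3$-design, such as a random Clifford measurement. Then $v\le3\|\Lambda^{-1}\|^2$ by Ref.~\cite{HKP}, and $\|\A|_{\HH_0}\|^2\le\|\Lambda\|^2/m$. Since $m\ge d^2$, we get $\beta\le3\cond(\Lambda)^2$.

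We append one correction step to Algorithm~\ref{alg:main}. Let $\mc E$ be the space of linear maps on $\HH$ that are Frobenius-orthogonal to all commutator maps $\mathrm i[H,\cdot\,]$. Let $\hat Q_j$ project onto the eigenvectors of $\hat\rho_j$ with eigenvalues below $\lambda/2$, and put $\varrho_j=\hat\A^+\hat y_j$. Choose $\hat E\in\mc E$ to minimize
\begin{equation}\label{eq:onestep}
 \nn{\hat Q(\varrho-E(\hat\rho))\hat Q}^2+d^{-1}\nn{\Tr(\varrho-E(\hat\rho))-1}^2 .
\end{equation}
Set $\rho'_j=I/d+(\varrho_j-\hat E(\hat\rho_j))^\circ$. Finally, let $\A'$, with effects $A'_k$, minimize $\nn{\hat y-\A'(\rho')}$.

\begin{theorem}[Statistical error]\label{thm:shots}
There is an absolute constant $C_4$ with the following property. Let $\delta$, $d$ and the probes be as in Theorem~\ref{thm:rec}, and let the detector be a POVM. Let $S\ge(N/\smin(\A))^{C_4}$ and $l\ge\log_2S$. With probability at least $9/10$ over the shots, there is a Wigner symmetry $\mc U$ such that
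\[
 \sum_k\fn{A'_k-\mc U(A_k)}^2\lesssim(1+\beta)\,\frac{d^2}{S}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:shots}. With the smallest $N$ allowed in Theorem~\ref{thm:main}, the bound is $O((1+\beta)d^4/(NS))$, where $NS$ is the total number of shots.

Let us compare this with known probes. Suppose that the detector has a noise floor, $A_k\ge(q/m)I$ with $q>0$. In the example above, this holds if $\Lambda$ contains a depolarizing part of weight $q$. Pair up the outcomes, and perturb each pair of effects by $\pm\Theta_i$ with $\Theta_i\in\HH$. This gives at least $md^2/3$ real parameters. The Fisher information of one shot on any known state $\rho$ has trace at most $\fn\rho^2\sum_k1/\A(\rho)_k\le m^2/q$. By the Cram\'er--Rao inequality, every locally unbiased estimator from $NS$ shots has mean squared error at least
\[
 \frac{(md^2/3)^2}{NS\,m^2/q}=\frac{q\,d^4}{9NS}.
\]
Discarding the $d^2-1$ gauge directions changes only the constant. For fixed $\lambda$, $\beta$ and $q$, Theorem~\ref{thm:shots} therefore matches this bound up to a constant factor.

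\section{Summary and outlook}\label{sec:out}

Low rank breaks the cycle between state preparation and calibration even if nothing is known about the detector beyond its dimension and informational completeness. For generic pure probes, not knowing them costs about $2d$ probes on top of $d^2$. For probes from an approximate $4$-design in large dimension, a constant factor more suffices for recovery in polynomial time.

Several questions remain. We have not decided uniqueness at exactly $(d+1)^2$ pure probes. Our constants are large, and we have not tested the algorithm numerically. We do not know whether polynomial time is possible with $(1+o(1))d^2$ probes, or with $O(d^2)$ generic probes that are far from a design. Finally, Theorem~\ref{thm:shots} applies at high precision, and the optimal number of shots at constant precision is open.

\appendix

\section{Identifiability threshold}\label{app:id}

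Let $\mc D_r$ be the manifold of states of rank exactly $r$. It has dimension $d^2-1-(d-r)^2$. Its tangent space at $\rho_j$ consists of the $X\in\HH_0$ with $Q_jXQ_j=0$, where $Q_j=I-P_j$. We will use the following fact: a non-zero polynomial in the entries of complex matrices $U,V$ is non-zero at $V=\bar U$ for almost all $U$. Through the submersion $U\mapsto UU\ad/\fn U^2$, this yields statements about almost all states.

\begin{lemma}\label{lem:sub}
Let $k=d+1$ if $r=1$, and $k=\lfloor d/r\rfloor+5$ if $2\le r\le d/2$. There are $r$-dimensional subspaces $S_1,\dots,S_k\subset\CC^d$ such that only scalar matrices preserve all of them.
\end{lemma}

\begin{proof}
Write $\CC^d=(\CC^q\otimes\CC^r)\oplus\CC^s$ with $q\ge2$ and $s<r$. Suppose that $G$ preserves the $q$ spaces $\mathbf e_a\otimes\CC^r$ and the space $(\sum_a\mathbf e_a)\otimes\CC^r$. Then it acts as $I\otimes T$ on the first summand. This settles $r=1$.

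In general, add the graphs $\{\mathbf e_1\otimes u+\mathbf e_2\otimes T_iu\}$ of two matrices $T_1,T_2$ that generate the algebra $\CC^{r\times r}$. They force $T$ to be scalar, and after subtracting this scalar $G$ vanishes on the first summand. Finally, split $\CC^r=\CC^s\oplus\CC^{r-s}$ and add the spaces
\[
 \CC^s\oplus(\mathbf e_1\otimes\CC^{r-s}),\qquad \{w+\mathbf e_2\otimes w:w\in\CC^s\}\oplus(\mathbf e_2\otimes\CC^{r-s}).
\]
They intersect trivially. For $w$ in the summand $\CC^s$, both contain $Gw=G(w+\mathbf e_2\otimes w)$. Hence $G=0$.
\end{proof}

Call a tuple in $\mc D_r^N$ \emph{rigid} if it spans $\HH$ and every linear map $E:\HH\to\HH_0$ with $Q_jE(\rho_j)Q_j=0$ for all $j$ is a commutator map.

\begin{lemma}\label{lem:rigid}
Almost all tuples of length $N_0=(kr)^2$ are rigid.
\end{lemma}

\begin{proof}
Almost all tuples span, since $N_0\ge d^2$. Extend $E$ complex-linearly. With a basis $F_\alpha$ of the traceless matrices we can write
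\[
 E(X)=GX+XG'+E_c(X),\qquad E_c(X)=\sum_{\alpha,\gamma}c_{\alpha\gamma}F_\alpha XF_\gamma .
\]
It suffices to show that the conditions force $c=0$. Indeed, $\Tr\circ E=0$ then gives $G'=-G$.

For $U,V\in\CC^{d\times r}$ of rank $r$, consider the condition that $E_c(UV^T)\in\CC^d\otimes\CC^d$ vanishes in $(\CC^d/\ran U)\otimes(\CC^d/\ran V)$. For $V=\bar U$ and $\rho\propto UU\ad$, it reads $QE(\rho)Q=0$. Wedging the two tensor factors with the columns of $U$ and of $V$ expresses it as a linear system in $c$ whose coefficients are polynomial in $U,V$. By the fact above, applied to a maximal minor, it suffices to find $N_0$ complex pairs $(U_j,V_j)$ that force $c=0$.

Let the columns of $U_a$ be a basis of $S_a$. Take the pairs $(U_aT,U_b)$, where $a,b\le k$ and $T$ runs through a basis of $\CC^{r\times r}$ made of invertible matrices. For fixed $a,b$ the quotient is the same for all $T$, so the condition extends by linearity to every $T$. Thus
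\[
 \sum_{\alpha,\gamma}c_{\alpha\gamma}\,(F_\alpha u\bmod S_a)\otimes(F_\gamma^Tw\bmod S_b)=0\qquad(u\in S_a,\ w\in S_b).
\]
This says that $\mc R\otimes\mc R$ annihilates $\sum c_{\alpha\gamma}F_\alpha\otimes F_\gamma^T$, where $\mc R$ is the natural map from traceless matrices to $\bigoplus_a\operatorname{Hom}(S_a,\CC^d/S_a)$. By Lemma~\ref{lem:sub}, $\mc R$ is injective. So is $\mc R\otimes\mc R$, and $c=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
For a spanning tuple of states let $\Phi(\rho)=W$. Two such tuples have the same image exactly if they are related by an invertible linear map $\mc B$, which then preserves the trace. On $\mc D_r^N$, the kernel of $\mathrm d\Phi$ consists of the tangent vectors of the form $(E(\rho_j))_j$ with $E$ linear. At a rigid tuple it has dimension $d^2-1$, which is also the dimension of the unitary orbit of any spanning tuple.

(a) First consider tuples of length $N_0$, and let $n_0=\dim\mc D_r^{N_0}$. All sets below are semialgebraic. Let $\mc Z$ be the set of spanning tuples of states of rank at most $r$ that are not rigid, including those with a member of smaller rank. By Lemma~\ref{lem:rigid}, $\dim\mc Z<n_0$. As $\mc Z$ is a union of unitary orbits, $\dim\Phi(\mc Z)<n_0-(d^2-1)$.

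On the open set of rigid tuples, the fibres of $\Phi$ are manifolds of dimension $d^2-1$. The rigid tuples with image in $\Phi(\mc Z)$ therefore form a set of dimension less than $n_0$. For every other rigid tuple, the whole fibre among states of rank at most $r$ consists of rigid tuples. Its connected components are then unitary orbits, and there are finitely many of them. So, for almost all $\rho_1,\dots,\rho_{N_0}$, only finitely many invertible maps $\mc B$ send these probes to states of rank at most $r$, up to a subsequent unitary conjugation.

Suppose that the complex extension of such a map $\mc B$ preserves the variety of all matrices of rank at most $r$. It then preserves the iterated singular loci of this variety, and hence the matrices of rank one. By Ref.~\cite{MM}, a linear map that preserves rank one has the form $X\mapsto GXG'$ or $X\mapsto GX^TG'$. Preservation of the trace gives $G'=G^{-1}$, and preservation of Hermiticity makes $G\ad G$ scalar. Thus $\mc B$ is a Wigner symmetry.

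For each of the remaining maps $\mc B$, some minor of order $r+1$ of $\mc B(UV^T)$ is a non-zero polynomial. Hence $\rank\mc B(\rho_{N_0+1})>r$ for almost all $\rho_{N_0+1}$. By Fubini's theorem, for almost all tuples of length $N>N_0$ only Wigner symmetries remain. Note that $N_0=(d+1)^2$ if $r=1$, and $N_0\le(d+5r)^2$ otherwise.

Now let $(\A',\rho')$ reproduce the data. The space $\{(\Tr H\rho'_j)_j:H\in\HH\}$ contains $W$, which has dimension $d^2$, so the two are equal. Hence $\rho'=\mc B(\rho)$ with $\mc B$ invertible, and $\mc B$ is a Wigner symmetry. Since the probes span, $\A'=\A\circ\mc B^{-1}$.

(b) If $N<d^2$, take $H\ne0$ orthogonal to all probes, and replace $A_1,A_2$ by $A_1+tH,A_2-tH$ for small $t$. The Wigner invariant $\fn{A_1+tH}$ takes infinitely many values.

If $N\ge d^2$, the map $\Phi$ takes values in the manifold of $d^2$-dimensional subspaces of $\RR^N$ that contain the constants. This manifold has dimension $(d^2-1)(N-d^2)$. Near almost every tuple, $\Phi$ has constant rank, and its fibre has dimension at least
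\[
 N\dim\mc D_r-(d^2-1)(N-d^2)=d^2(d^2-1)-N(d-r)^2>d^2-1 .
\]
The fibre therefore contains infinitely many inequivalent tuples $\mc B(\rho)$ with $\mc B$ arbitrarily close to the identity. For these, $\A\circ\mc B^{-1}$ is again a POVM.
\end{proof}

\section{Convergence proof}\label{app:conv}

We assume the hypotheses of Theorem~\ref{thm:rec}, so that $d^{-1/2}\le\delta$ and $\eta\le\delta^4$. No implied constant depends on $\delta$. By choosing $C_1$ large, we can therefore make each of the finitely many terms $O(\delta^{1/4})$ below as small as needed. We use the standard perturbation bounds for eigenvalues, for spectral subspaces separated by a gap, and for polar factors and square roots of well-conditioned matrices \cite{Bhatia}. None of them depends on the dimension. From now on, $F_\alpha$ denotes an orthonormal basis of $\HH_0$.

\subsection{Consequences of regularity}

For a linear map $e$ from matrices to a Euclidean or Hermitian space, set
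\[
 |e|^2=\|e(I/d)\|^2+\sigma^{-2}\sum_\alpha\|e(F_\alpha)\|^2 .
\]
Each real coordinate of $e(\rho)$ has the form $t+f_H$, with a constant $t$ and $H\in\HH_0$. So (R1) alone gives
\begin{equation}\label{eq:iso}
 \big|\nn{e(\rho)}^2-|e|^2\big|\le2\delta|e|^2 .
\end{equation}
In particular, the probes span $\HH$.

\begin{lemma}\label{lem:basic}
The following hold for all linear maps $e$ and all $K\in\CC^{d\times d}$.
\begin{enumerate}
\item[(a)] $\nn{e(\rho)}\gtrsim\fn e/d$.
\item[(b)] $\nn{[\rho,K]}\gtrsim\fn{K^\circ}/\sqrt d$.
\item[(c)] $\big\|\av{\rho K\rho}-\sigma^{-2}\Tr(K)I\big\|\lesssim\delta\|K\|/d$.
\item[(d)] $\av{t\,\|e(\rho)\|^2}\lesssim(\av t/\delta+\delta)\nn{e(\rho)}^2$ for all $t\in[0,1]^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate from \eqref{eq:iso}. The identity $\sum_\alpha F_\alpha KF_\alpha=\Tr(K)I-K/d$ gives $\sum_\alpha\fn{[F_\alpha,K]}^2=2d\fn{K^\circ}^2$, and (b) follows.

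For (c), take unit vectors $a,b$ and the maps $e(X)=Xa$ and $e'(X)=KXb$. Then $|e|\lesssim d^{-1/2}$ and $|e'|\lesssim\|K\|d^{-1/2}$. By \eqref{eq:iso}, the inner products associated with the two norms differ by at most $2\delta|e||e'|$. They are $a\ad\av{\rho K\rho}b$ and $a\ad[K/d^2+\sigma^{-2}(\Tr(K)I-K/d)]b$, which proves (c).

For (d), condition (R2) gives $\av{tf_H^2}\le(\av t/\delta+B\delta)\fn H^2$. Apply this to each real coordinate of $e(\rho)$, and use \eqref{eq:iso}.
\end{proof}

\begin{lemma}[Approximate matrix product]\label{lem:jordan}
There is a linear isometry identifying $\hat W$ with $\HH$ under which
\begin{equation}\label{eq:jordan}
 \|M_H-\kappa L_H\|\lesssim\delta\quad\text{for all }\fn H\le1,\qquad\text{and}\qquad\nn{z/\sigma-\rho}\lesssim\delta .
\end{equation}
\end{lemma}

\begin{proof}
The constant vector $1$ lies in $W$. Hence $\hat\Pi_0$ is within $O(\eta)$ of the projector onto the centred part of $W$. By (R1), the map $H\mapsto\hat\Pi_0(f_H-\av{f_H})$ from $\HH_0$ to $\hat W_0$ has singular values $1+O(\delta)$. Its polar factor $\iota$ therefore satisfies, for $\fn H\le1$,
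\[
 \iota H=f_{H'}+t_H+w_H,\qquad\fn{H'-H}\lesssim\delta,\quad|t_H|\lesssim\delta,\quad\nn{w_H}\lesssim\eta ,
\]
where $H'\in\HH_0$ and $t_H$ is a constant.

Let $K\in\HH_0$ be unit. We compare $\av{\chi(\iota H)(\iota K)^2}$ with $\av{\chi(f_{H'})f_{K'}^2}$ in three steps. Dropping $w_K$ costs $O(\eta/\delta)$, because $|\chi|\le1/\delta$. Dropping $t_K$ costs $O(\delta)$, because $\nn{\chi(\iota H)}\le1$. Dropping $t_H+w_H$ costs $O(\delta+d\eta)$, because $\chi$ is $1$-Lipschitz and $|f_{K'}|\le2\sigma$ pointwise. With (R3) we obtain
\[
 (\iota K,M_{\iota H}\iota K)=2\kappa\Tr(HK^2)+O(\delta).
\]
Both operators are symmetric, so $\iota^{-1}M_{\iota H}\iota$ is within $O(\delta)$ of the compression of $\kappa L_H$ to $\HH_0$.

Extend $\iota$ by sending $I/\sqrt d$ to the normalized vector $\hat\Pi1$. For $H\in\HH$ with $\fn H\le1$, the compression of $L_{H^\circ}$ to $\HH_0$ differs from $L_H$ by at most $6/\sqrt d\le6\delta$. This proves the first estimate. The second follows from
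\[
 \nn{\iota^{-1}z-\sigma\rho^\circ}^2=\sum_\alpha\nn{\iota F_\alpha-f_{F_\alpha}}^2\lesssim d^2\delta^2
\]
and $\fn{\rho_j-\rho_j^\circ}=d^{-1/2}$.
\end{proof}

\subsection{The initialization}

\begin{lemma}\label{lem:init}
Algorithm~\ref{alg:init} repeats its second step at most $C\log(2/\lambda)$ times. For some Wigner symmetry $\mc U$, its output satisfies $\nn{X^0-\mc U(\rho)/\nn\rho}\lesssim\delta$.
\end{lemma}

\begin{proof}
We use the identification of Lemma~\ref{lem:jordan}, and may change it in two ways. Composing it with an orthogonal map within $O(\delta)$ of the identity preserves \eqref{eq:jordan}. Composing it with a Wigner symmetry preserves \eqref{eq:jordan} if the probes are transformed as well.

\emph{Steps 1 and 2.} For unit $H$ we have $c(H)=2\kappa\Tr H^3+O(\delta)$. Some $z_j/\sigma$ is within $O(\delta)$ of $\rho_j$, and $\Tr\rho_j^3\ge\lambda^2$. So the first step selects $H$ with $\Tr H^3\ge\lambda^2/2$.

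The eigenvalues of $L_H$ are the sums $h_a+h_b$ of eigenvalues of $H$, and the largest eigenvalue of $H$ satisfies $h_1\ge\Tr H^3$. If $\mu_2>0.8\mu_1$, the vector $K=f'$ therefore has $\Tr(HK^2)\ge0.8\Tr H^3-O(\delta)$. The mean over both signs of $\Tr((H\pm K)/\sqrt2)^3$ is
\[
 2^{-3/2}\big(\Tr H^3+3\Tr(HK^2)\big)\ge1.2\Tr H^3-O(\delta).
\]
Each round thus multiplies $\Tr H^3$ by at least $1.1$. Since $\Tr H^3\le1$, the loop stops as claimed.

\emph{Step 3.} Now $M_H$, and hence $L_H$, has a gap $\gtrsim1$ below its largest eigenvalue. The leading eigenvector of $L_H$ is then a rank-one projector, which we take to be $\kb11$. So $p=\kb11+O(\delta)$ and $c(p)/2=\kappa+O(\delta)$. After the rescaling, $M_H=L_H+O(\delta)$ for all $\fn H\le1$.

The operator $L_{\kb11}$ has eigenvalues $2$, $1$ and $0$. Its eigenspace for the eigenvalue $1$ is
\[
 \mc P=\{\omega(u):u\perp|1\rangle\},\qquad\omega(u)=(\kb u1+\kb1u)/\sqrt2 .
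\]
The subspace $\hat{\mc P}$ is within $O(\delta)$ of $\mc P$. After a small orthogonal change we may assume that $\hat{\mc P}=\mc P$. Define $J\omega(u)=\omega(\mathrm iu)$. Direct multiplication gives
\begin{equation}\label{eq:prod}
 L_{\omega(u)}\omega(w)=\tfrac12(\kb uw+\kb wu)+\operatorname{Re}\langle u|w\rangle\,\kb11 .
\end{equation}

\emph{Step 4.} Let $x=\omega(u)$. The squared norm of \eqref{eq:prod} is at least $\frac12(\|w\|^2-(\operatorname{Im}\langle u|w\rangle)^2)$, and it vanishes at $w=\mathrm iu$. Hence $x'=\pm\omega(\mathrm iu)+O(\delta)$.

In general $[L_H,L_K]X=[[H,K],X]$, and here $[\omega(u),\omega(\mathrm iu)]=\mathrm i(\kb11-\kb uu)$. It follows that
\[
 [L_{\omega(u)},L_{\omega(\mathrm iu)}]\,\omega(w)=-J\omega\big(w+\langle u|w\rangle u\big).
\]
This operator on $\mc P$ has singular values $1$ and $2$, and its polar factor is $-J$. The compression of $[M_x,M_{x'}]$ is therefore invertible. It is also antisymmetric. So $\hat J^2=-I$ and $\hat J=\pm J+O(\delta)$.

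Transposition reverses $J$, so we may assume that the sign is $+$. The polar factor of $(I-\hat JJ)/2$ is within $O(\delta)$ of the identity and intertwines $J$ with $\hat J$. We may thus assume that $\hat J=J$. Then $x_a=\omega(|a\rangle)$ for an orthonormal basis $|2\rangle,\dots,|d\rangle$ of $|1\rangle^\perp$. After a unitary change, this is the standard basis.

\emph{Step 5.} By \eqref{eq:prod}, $\hat F=F+O(\delta)$ for each of the $d^2$ basis elements. For $f\in\hat W$, the family $((z_j,f))_j$ is $\hat\Pi_0f$. Hence
\[
 \nn{R-z}^2=\sum_F\nn{\hat\Pi_0(\hat F-F)}^2\lesssim d^2\delta^2 .
\]
With \eqref{eq:jordan} we get $\nn{R/\sigma-\rho}\lesssim\delta$. The claim follows, since $\sqrt\lambda\le\nn\rho\le1$.
\end{proof}

Regularity and the space $W$ are invariant under Wigner symmetries. We may therefore assume that $\mc U$ is the identity in Lemma~\ref{lem:init}.

\subsection{The iteration}

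\begin{lemma}[Thresholding]\label{lem:thr}
Let $Z$ have rank at most $1/\lambda$ and non-zero singular values at least $\lambda/6$. Let $P_L$ and $P_R$ project onto $\ran Z$ and $\ran Z\ad$. Let $P'$ project onto the right singular vectors of $Z+E$ with singular values above $\lambda/12$. Then
\[
 \fn{P'-P_R}\lesssim\fn{P_LE}+\min\{1,\fn E\}\,\fn E .
\]
\end{lemma}

\begin{proof}
Weyl's inequalities give $\rank P'\le\rank Z+144\fn E^2/\lambda^2$. If $\fn E\ge\lambda/24$, the claim follows from $\fn{P'-P_R}^2\le\rank P'+\rank Z$.

Otherwise $\rank P'=\rank Z$. Let $U\Sigma V\ad$ be the retained part of the singular value decomposition of $Z+E$. Then
\[
 (I-P_R)V=(I-P_R)E\ad U\Sigma^{-1},\qquad(I-P_L)U=(I-P_L)EV\Sigma^{-1}.
\]
Split $U=P_LU+(I-P_L)U$ in the first identity and insert the second. This gives $\fn{(I-P_R)V}\lesssim\fn{P_LE}+\fn E^2$. Finally, $\fn{P'-P_R}=\sqrt2\,\fn{(I-P_R)V}$.
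\end{proof}

For invertible $g$, let $P_j^g$ project onto $g\ran\rho_j$.

\begin{lemma}[Contraction]\label{lem:contr}
Suppose that $\cond g\le2$ and $\epsilon=\nn{P'-P^g}\le\delta^{3/4}$. Let $X$ be computed from $P'$ by step 2(b) of Algorithm~\ref{alg:main}, and $P''$ from $X$ by step 2(a). Then there is a matrix $h$ with $\cond h\le2$ and $2/3\le\|g\|\|h\|\lesssim1$ such that
\[
 \nn{X-g\rho h\ad}\lesssim\epsilon+\eta,\qquad\nn{P''-P^h}\le\epsilon/2+O(\eta).
\]
\end{lemma}

\begin{proof}
\emph{The unperturbed operator.} Let $\mc V_g=g\mc V$, with projector $\Pi_g$, and let $T=\Pi P^g\Pi$. The operator $T$ is the identity on the $d$-dimensional space $\mc V_g$. If $e\in\mc W$ is orthogonal to $\mc V_g$, then $g\ad e\in\mc W$ is orthogonal to $\mc V$. Moreover $\|P^g_je_j\|\le\|g^{-1}\|\|P_jg\ad e_j\|$. By (R4),
\begin{equation}\label{eq:gap}
 \nn{P^ge}\le2\sqrt\delta\,\nn e\qquad(e\in\mc W,\ e\perp\mc V_g).
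\end{equation}
All other eigenvalues of $T$ are therefore at most $4\delta$.

\emph{The perturbation.} Put $\Delta=P'-P^g$ and $\hat T=\hat\Pi P'\hat\Pi$. Lemma~\ref{lem:basic}(d) with $t_j=\|\Delta_j\|^2$ gives $\|\Delta\Pi\|\lesssim\delta^{1/4}$. Hence $\|\hat T-T\|\lesssim\delta^{1/4}$. The projector $\Pi_X$ onto the $d$ leading eigenvectors of $\hat T$ thus satisfies $\|\Pi_X-\Pi_g\|\lesssim\delta^{1/4}$, and $\hat T\le1/2$ on its complement. Since the two projectors have equal rank,
\begin{equation}\label{eq:dk}
 \fn{(I-\Pi_g)\Pi_X}=\fn{(I-\Pi_X)\Pi_g}\le2\fn{(I-\hat T)\Pi_g}\le4\eta\sqrt d+2\fn{\Delta\Pi_g}.
\end{equation}
By Lemma~\ref{lem:basic}(c) and $\Tr(g\ad g)\ge d\|g\|^2/4$,
\begin{equation}\label{eq:Gamma}
 \Gamma:=\av{\rho g\ad g\rho}=\sigma^{-2}\Tr(g\ad g)\,(I+O(\delta))
\end{equation}
in operator norm. The columns of $g\rho\Gamma^{-1/2}$ form an orthonormal basis of $\mc V_g$, and $\|g\rho_j\Gamma^{-1/2}\|\lesssim\sqrt d$. Hence $\fn{\Delta\Pi_g}\lesssim\sqrt d\,\epsilon$.

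\emph{The new gauge.} Projecting the columns of $X$ onto $\mc V_g$ gives a family $Z=g\rho h\ad$, which defines $h$. Put $E=X-Z$. The map $\sqrt d\,X$ is an isometry from $\CC^d$ onto the range of $\Pi_X$. So \eqref{eq:dk} gives $\nn E\lesssim\epsilon+\eta$, and the operator-norm bound gives
\[
 d\,h\Gamma h\ad=I-d\av{E\ad E}=I+O(\delta^{1/2}).
\]
With \eqref{eq:Gamma}, this shows that $\cond h\le2$. Also $2/3\le\nn Z\le1$, which gives the bounds on $\|g\|\|h\|$. The non-zero singular values of $Z_j$ are therefore at least $\lambda/6$. Its left and right support projectors are $P_j^g$ and $P_j^h$.

\emph{The new supports.} Write $E=\Pi E+(I-\Pi)X$. The second term has norm at most $\eta$. The columns of the first lie in $\mc W$ and are orthogonal to $\mc V_g$. By \eqref{eq:gap},
\[
 \nn{P^gE}\le2\sqrt\delta\,\nn E+\eta .
\]
For $t_j=\min\{1,\fn{E_j}^2\}$ we have $\av t\lesssim\delta^{3/2}$. Lemma~\ref{lem:basic}(d), applied to $\Pi E$, gives
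\[
 \av{t\,\fn E^2}\lesssim\delta^{1/2}\nn E^2+\eta^2 .
\]
Lemma~\ref{lem:thr} now yields $\nn{P''-P^h}\lesssim\delta^{1/4}\epsilon+\eta$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
By Lemmas~\ref{lem:init} and~\ref{lem:thr}, the first projectors satisfy the hypothesis of Lemma~\ref{lem:contr} with $g=I$. Since $\eta\le\delta^4$, the hypothesis persists, with $h$ in place of $g$. After $l$ rounds,
\[
 X=g\rho h\ad+E,\qquad\zeta:=\nn E\lesssim2^{-l}+\eta\le2d^{-2}.
\]
Rescale $g$ and $h$ so that $G_0=gg\ad$ has trace $d$. Then $\|g^{\pm1}\|\le2$ and $\|h^{\pm1}\|\lesssim1$.

We use the following property of least squares. If $\hat x$ minimizes $\|\mc Lx-b\|$ over an affine space containing $x_0$, then
\begin{equation}\label{eq:ls}
 \|\mc L(\hat x-x_0)\|\le\|\mc Lx_0-b\|.
\end{equation}

In step 3, the matrix $D_0=(gh\ad)^{-1}$ has residual $\nn{\Tr(ED_0)}\lesssim\sqrt d\,\zeta$. By Lemma~\ref{lem:basic}(a) and $\zeta\lesssim d^{-2}$, we have $\nn{\Tr(XK)}\gtrsim\fn K/d$ for all $K$. Hence $\fn{D-D_0}\lesssim d^{3/2}\zeta$. As $\nn{XK}=\fn K/\sqrt d$, it follows that
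\begin{equation}\label{eq:Y}
 \nn{Y-g\rho g^{-1}}\le\nn{X(D-D_0)}+\nn{ED_0}\lesssim d\zeta .
\end{equation}

In step 4, the matrix $G_0$ thus has residual $O(d\zeta)$. Let $K\in\HH_0$ and $K'=g^{-1}K(g\ad)^{-1}$. Taking traces shows that $\fn{tG_0}\le4\fn{K-tG_0}$ for all real $t$. So $\fn{K-tG_0}\ge\fn K/5$, and therefore $\fn{K'^\circ}\gtrsim\fn K$. By \eqref{eq:Y} and Lemma~\ref{lem:basic}(b),
\[
 \nn{YK-KY\ad}\ge\nn{g[\rho,K']g\ad}-O(d\zeta)\fn K\gtrsim\fn K/\sqrt d .
\]
Hence $\fn{G-G_0}\lesssim d^{3/2}\zeta\lesssim\delta$. In particular $G$ is positive definite, and $\|G^{\pm1/2}-G_0^{\pm1/2}\|\lesssim d^{3/2}\zeta$. With the unitary $U=G_0^{-1/2}g$, we conclude that $\nn{\hat\rho-U\rho U\ad}\lesssim d^{3/2}\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $C_3$ large enough, $d\ge\delta^{-2}$, and Theorem~\ref{thm:reg} shows that the probes are $\delta$-regular with the stated probability. The rest of the proof uses only these two facts.

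By Lemma~\ref{lem:basic}(a), the exact data matrix $\mathsf Y$ has rank $d^2$, and its non-zero singular values are $\gtrsim\sqrt N\smin(\A)/d$. The perturbed matrix differs from it by at most $\sqrt N\nn\xi$ in norm, so $\|\mathsf Y(I-\hat\Pi)\|\le2\sqrt N\nn\xi$. Thus $\|\hat\Pi-\Pi\|\lesssim\tau$, and Theorem~\ref{thm:rec} gives the first bound.

This bound is $O(d^{-5/2})$, so Lemma~\ref{lem:basic}(a) also holds for the family $\hat\rho$. By \eqref{eq:ls},
\[
 \fn{\hat\A-\A\circ\mc U^{-1}}\lesssim d\,\big(\nn\xi+\|\A\|\,\nn{\hat\rho-\mc U(\rho)}\big),
\]
which gives the second bound.
\end{proof}

\section{Regularity of random probes}\label{app:reg}

We use three published inequalities.
\begin{enumerate}
\item[(T1)] \cite[Theorem~1, with $p=4$]{Tikh}. Let $w$ be a centred isotropic random vector in $\RR^n$ with $\EE(u^Tw)^4\le b$ for all unit $u$. For $N\ge2n$ independent copies, with probability at least $1-1/n$,
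\[
 \|\av{ww^T}-I\|\le C\max_j\|w_j\|^2/N+C\sqrt b\,(n/N)^{1/4}.
\]
\item[(T2)] \cite{Maurer}. Let $\phi:\RR^2\to\RR$ be $1$-Lipschitz, and let $\epsilon_j,\epsilon_j'$ be independent random signs. With suprema over any bounded set of sequences $(s_j,t_j)_j$,
\[
 \EE\sup\sum_j\epsilon_j\phi(s_j,t_j)\le\sqrt2\,\EE\sup\sum_j(\epsilon_js_j+\epsilon_j't_j).
\]
\item[(T3)] \cite{Tropp}. Let $Z_j$ be independent $n\times n$ matrices with $0\le Z_j\le RI$ and $\|\sum_j\EE Z_j\|\le\mu$. For $t\ge\mathrm e\mu$, the probability that $\|\sum_jZ_j\|\ge t$ is at most $n(\mathrm e\mu/t)^{t/R}$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
\emph{Step 1: Moments.} Let $p_k=\EE\Tr(\rho^\circ)^k$. For $d\ge6/\lambda^2$ we have $\lambda/2\le p_2\le1$ and $\lambda^2/2\le p_3\le p_2$. Set
\[
 \sigma=\sqrt{\frac{d^2-1}{p_2}},\qquad\kappa=\frac{d\sqrt{d^2-1}}{d^2-4}\,\frac{p_3}{p_2^{3/2}} .
\]
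These lie in the required ranges. Write $\EE_*$ for expectation with $\rho$ replaced by $U\rho U\ad$. For $H,K\in\HH_0$,
\begin{equation}\label{eq:mom}
 \EE_*f_K=0,\quad\EE_*f_K^2=\fn K^2,\quad\EE_*f_Hf_K^2=2\kappa\Tr(HK^2),\quad\EE_*f_K^4\le36\lambda^{-2}\fn K^4 .
\end{equation}
Indeed, for $k\le3$, unitary invariance in both arguments makes the Haar average of $(\Tr KU\rho^\circ U\ad)^k$ a multiple of $\Tr K^k\,\Tr(\rho^\circ)^k$. The constants are fixed by pure states, whose second and third moments are $\Tr K^2/(d(d+1))$ and $2\Tr K^3/(d(d+1)(d+2))$. Polarization gives the mixed moment. By convexity, the fourth moment of $\Tr K\rho$ is largest for pure states, where it is at most $(3(\Tr K^2)^2+6\Tr K^4)/d^4$.

By \eqref{eq:design} and its partial traces, the actual moments of order $k\le4$ of unit observables differ from \eqref{eq:mom} by at most $\sigma^kd^{-5}$. In particular, $\EE f_K^4\le40\lambda^{-2}\fn K^4$.

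\emph{Step 2: Condition (R1).} Let $x_\alpha=f_{F_\alpha}$, so that $\|x\|\le\sigma$. Multiply $(1,x)\in\RR^{d^2}$ by an independent random sign. The resulting vector is centred, its covariance is $I+O(d^{-3})$, and its marginals have fourth moments $O(1)$. Apply (T1) after whitening. With probability at least $1-d^{-2}$, the empirical second-moment matrix of $(1,x)$ is within $\delta^3$ of its expectation. This implies (R1).

\emph{Step 3: Conditions (R2) and (R3).} Let $\phi(s,t)$ be one of the three functions $\min\{t^2,1/\delta\}$, $\chi(t)^2$ and $\chi(s)\chi(t)^2$. Their bounds and Lipschitz constants are at most $3\delta^{-3}$. By symmetrization and (T2),
\[
 \EE\sup_{\fn H\le2,\ \fn K=1}\big|\av{\phi(f_H,f_K)}-\EE\phi(f_H,f_K)\big|\le C\delta^{-3}\sigma/\sqrt N .
\]
By the bounded differences inequality, all three suprema are at most $\delta^3$ with probability at least $1-3d^{-2}$.

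We have $(t^2-a)_+=t^2-\min\{t^2,a\}$ and $(t^2-a)_+\le t^4/(4a)$. Together with Step 2, this gives
\[
 \av{(f_K^2-a)_+}\le10/(\lambda^2a)+2\delta^3\qquad\text{for }a\in\{\delta^{-1},\delta^{-2}\}.
\]
The case $a=\delta^{-1}$ proves (R2). For (R3), consider the chain
\[
 \av{\chi(f_H)f_K^2},\quad\av{\chi(f_H)\chi(f_K)^2},\quad\EE\chi(f_H)\chi(f_K)^2,\quad\EE f_Hf_K^2,\quad2\kappa\Tr(HK^2).
\]
Consecutive terms differ by at most $12\delta/\lambda^2$, $\delta^3$, $50\delta/\lambda^2$ and $\delta$, respectively. The first bound is the case $a=\delta^{-2}$. The third uses $|s-\chi(s)|\le\delta s^2/4$ and the fourth moments. The sum is below $B\delta$.

\emph{Step 4: Condition (R4).} Elements of $\mc W$ have the form $e(\rho)=e_0+e'$ with $e'=\sum_\alpha x_\alpha e_\alpha$ and $e_0,e_\alpha\in\CC^d$. Here $|e|^2=\|e_0\|^2+\sum_\alpha\|e_\alpha\|^2$. Let $\mc S$ be the space of coefficients satisfying the $d$ linear conditions $\sum_\alpha F_\alpha e_\alpha=0$. Inserting $\rho=I/d+\sigma^{-1}\sum_\alpha x_\alpha F_\alpha$ and using \eqref{eq:mom}, we find
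\[
 \EE_*\,e'^\dagger\rho e'=\frac{|e'|^2}d+\frac\kappa\sigma\sum_{\alpha,\gamma}e_\alpha\ad(F_\alpha F_\gamma+F_\gamma F_\alpha)e_\gamma-\frac{2\kappa|e'|^2}{\sigma d}.
\]
On $\mc S$ the terms with $F_\alpha F_\gamma$ sum to zero. For the other terms, put $t_{abc}=\sum_\alpha(e_\alpha)_a(F_\alpha)_{cb}$. They sum to $\sum_{a,b,c}\overline{t_{abc}}\,t_{cba}$, which is at most $\sum|t_{abc}|^2=|e'|^2$ in modulus. Also $\EE_*e_0\ad\rho e_0=\|e_0\|^2/d$. Hence $\EE_*e(\rho)\ad\rho\,e(\rho)\lesssim|e|^2/d$ on $\mc S$.

To pass to the actual distribution, write $e(\rho)_a=\Tr(K_a\rho)$. The same quantity is the expectation in $\rho^{\otimes3}$ of $\sum_{a,b}K_a\ad\otimes\kb ba\otimes K_b$. This observable has norm at most $\sum_a\|K_a\|^2\lesssim d^2|e|^2$. By \eqref{eq:design} and $P\le\rho/\lambda$,
\[
 \EE\|Pe(\rho)\|^2\lesssim|e|^2/d\qquad(e\in\mc S).
\]

Apply (T3) to the quadratic forms $\|P_je(\rho_j)\|^2/N$ on $\mc S$. Here $n\le d^3$, $R=(1+\sigma^2)/N$ and $\mu\lesssim1/d$, and we take $t=\delta/2$. For $C_2$ large enough, $\mathrm e\mu/t\le d^{-1/2}$ and $t/R\ge10$. So, with probability at least $1-d^{-2}$, and using \eqref{eq:iso},
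\[
 \nn{Pe(\rho)}^2\le\delta|e|^2/2\le\delta\nn{e(\rho)}^2\qquad(e\in\mc S).
\]
By the min-max principle, $\Pi P\Pi$ has at most $d$ eigenvalues above $\delta$. It is the identity on the $d$-dimensional space $\mc V$, and (R4) follows. The failure probabilities add up to $5/d^2$.
\end{proof}

\section{Statistical error}\label{app:shots}

For a Hermitian family $X$, let $\mc NX=(QXQ,\Tr X/\sqrt d)$, where $Q_j=I-P_j$. Then $\|\mc N\|\le\sqrt2$. Let $\mc L$ be the restriction of $\mc N$ to the space $\{E(\rho):E\in\mc E\}$, which has dimension at most $d^4$. Both sides carry the norm $\nn\cdot$.

\begin{lemma}\label{lem:spec}
Let $\delta$, $d$ and the probes be as in Theorem~\ref{thm:rec}. All singular values of $\mc L$ are $\gtrsim1/d$, and all but $2d^2$ of them are at least $1/2$. In particular, $\fn{\mc L^+}^2\lesssim d^4$.
\end{lemma}

\begin{proof}
Let $\mc G=\{K\rho+\rho K\ad:K\in\CC^{d\times d}\}$, a real space of dimension at most $2d^2$. Let $X'$ be a Hermitian family that is linear in $\rho$ and orthogonal to $\mc G$. Then $\av{\rho X'}=0$, so the columns of $X'$ are orthogonal to $\mc V$. By (R4),
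\[
 \nn{QX'Q}^2\ge\nn{X'}^2-2\nn{PX'}^2\ge\nn{X'}^2/4 .
\]
This proves the second claim.

For the first, decompose $X=E(\rho)$ as $X=\mathrm i[H,\rho]+(K\rho+\rho K)+X'$, with $H,K\in\HH$ and $X'\perp\mc G$. Since $QXQ=QX'Q$, we have $\nn{X'}\le2\nn{\mc NX}$. Next, $2\Tr(K\rho)=\Tr X-\Tr X'$ has norm at most $3\sqrt d\,\nn{\mc NX}$. Lemma~\ref{lem:basic}(a) gives $\fn K\lesssim d^{3/2}\nn{\mc NX}$, and Lemma~\ref{lem:basic}(c) gives $\nn{K\rho}\lesssim\fn K/\sqrt d$. Altogether,
\[
 \nn{X-\mathrm i[H,\rho]}\lesssim d\,\nn{\mc NX}.
\]
Commutator maps annihilate $I$, so $\mc E$ is orthogonal to them also for the norm $|\cdot|$. By \eqref{eq:iso}, the left-hand side is therefore at least $\nn X/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shots}]
Put $\theta=2^{-l}+\nn\xi$. Since $\EE\nn\xi^2\le1/S$, we have $\theta\le6/\sqrt S$ with probability at least $19/20$. We work on this event. Let $O^*(\cdot)$ hide a fixed power of $N/\smin(\A)$. This absorbs all powers of $d$ and $1/\lambda$, and also of $\|\A\|$, because $\fn\A^2\le d$ for a POVM. For $C_4$ large enough, the proof of Theorem~\ref{thm:main} applies.

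The correction step commutes with Wigner symmetries, so we may assume that $\mc U$ is the identity in that theorem. Then $\hat\rho_j$, $\hat\A$, $\hat\A^+$ and $\hat Q_j$ are within $O^*(\theta)$ of $\rho_j$, $\A$, $\A^+$ and $Q_j$. Write
\[
 \hat\A^+\A-\mathrm{id}=\mathrm i[H,\cdot\,]+E_1,\qquad H\in\HH_0,\quad E_1\in\mc E,
\]
where both terms are $O^*(\theta)$. With $\Xi_j=\A^+\xi_j$ we have
\[
 \varrho=\rho+\mathrm i[H,\rho]+E_1(\rho)+\Xi+O^*(\theta^2).
\]
Now $\hat Q\rho\hat Q=O^*(\theta^2)$ and $\mc N(\mathrm i[H,\rho])=0$. The least-squares problem \eqref{eq:onestep} therefore has right-hand side $\mc N(E_1(\rho)+\Xi)+O^*(\theta^2)$. Its linear map is within $O^*(\theta)$ of $E\mapsto\mc L(E(\rho))$. The latter has least singular value $\gtrsim d^{-2}$, by Lemmas~\ref{lem:basic}(a) and~\ref{lem:spec}. Hence
\[
 \hat E(\hat\rho)=E_1(\rho)+\mc L^+\mc N\Xi+O^*(\theta^2).
\]
With the new symmetry $\mc U(X)=\mathrm e^{\mathrm iH}X\mathrm e^{-\mathrm iH}$, it follows that
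\begin{equation}\label{eq:lin}
 \nn{\rho'-\mc U(\rho)}\le\nn\Xi+\nn{\mc L^+\mc N\Xi}+O^*(\theta^2).
\end{equation}

The $\Xi_j$ are independent and centred. So for every Hermitian family $K$ with $\nn K=1$, the variance of $(K,\Xi)$ is at most $v/(NS)$. Using Lemma~\ref{lem:spec} and $N\ge d^2$, we obtain
\[
 \EE\nn\Xi^2\le\frac{vd^2}S,\qquad\EE\nn{\mc L^+\mc N\Xi}^2\le\frac{2v}{NS}\fn{\mc L^+}^2\lesssim\frac{vd^2}S .
\]
By Markov's inequality, the sum of these two squared norms is $O(vd^2/S)$ with probability at least $19/20$.

Finally, $\rho'-\mc U(\rho)$ is traceless and of size $O^*(\theta)$, so Lemma~\ref{lem:basic}(a) also holds for $\rho'$. By \eqref{eq:ls} and \eqref{eq:lin},
\[
 \fn{\A'-\A\circ\mc U^{-1}}^2\lesssim d^2\Big(\nn\xi^2+\|\A|_{\HH_0}\|^2\,\nn{\rho'-\mc U(\rho)}^2\Big)\lesssim(1+\beta)\frac{d^2}S+O^*(S^{-2}).
\]
For $C_4$ large enough the last term is at most $1/S$. The left-hand side equals $\sum_k\fn{A_k'-\mc U(A_k)}^2$.
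\end{proof}

\end{document}
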